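\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.25in]{geometry}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\TPR}{\mathrm{TPR}}
\newcommand{\FPR}{\mathrm{FPR}}
\newcommand{\RSS}{\mathrm{RSS}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\pr}{\mathrm{P}}
\newcommand{\T}{\mathsf{T}}

\title{Minimax power in error controlled precision matrix estimation:\\ a transition at degree four}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how far an estimator of the support of a sparse precision matrix can outperform random guessing while controlling its false positive rate $\alpha$. The data are $n$ Gaussian vectors of large dimension $p$ with unknown variances. The graph has a fixed degree bound, non-zero partial correlations have magnitude at least a fixed $\delta<1/3$, and the normalized precision matrix has condition number at most $p^{1/2}$. For $\alpha=p^{-\nu}$ with $0<\nu\le2$, the sample size needed for a worst case true positive rate of $2\alpha$ has order $1$ if the degree bound is at most three, $\log\log p$ if it is four, and $(\log p)^{1/2}$ if it is five or more. We find the order for every $\alpha$ between $p^{-2}$ and a small constant, and give two-sided bounds on the best advantage over guessing at fixed $\alpha$. The impossibility results need no bound on the condition number. For fixed $n$ and degree bound at least four, they show that the guarantee of Kashlak (2019), a true positive rate no smaller than the false positive rate, is asymptotically the best possible in the worst case.
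\end{abstract}

\section{Introduction}

When a network has many nodes and few observations are available, its edges cannot be recovered exactly. One can still hope for a list of candidate pairs that is richer in true edges than a list drawn at random. A genomics study, for instance, may be content with a list that holds a fraction $\alpha$ of the unrelated gene pairs and a noticeably larger fraction of the related ones.

\citet{Kashlak} develops this view for a class $\mathcal U(\kappa,\delta)$ of precision matrices with at most $\kappa$ non-zero entries per row, each of magnitude at least $\delta$. His procedure thresholds a debiased estimator such as that of \citet{JvdG}. It is aimed at fixed $n$, large $p$, and false positive rates as small as $p^{-2}$. The one finite sample statement about power in that article is that the true positive rate is at least the false positive rate. Random guessing does as well, and we determine how much more any method can promise.

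The answer depends sharply on the degree bound $\kappa-1$. Fix $\delta<1/3$, and consider Gaussian data whose normalized precision matrix has condition number at most $p^{1/2}$. Up to degree three, two observations give a constant advantage over guessing at any fixed $\alpha$. From degree four onwards, a constant advantage takes order $\log p/\log\log p$ observations. With $n$ fixed, the best advantage has order $\log\log p/\log p$ at degree four, and is $\exp\{-\Theta((\log p)^{1/2})\}$ at higher degrees. The same three cases govern the sample size needed to double the power of guessing as $\alpha\to0$.

Most known limits concern stronger goals. For fixed $\kappa$ and $\delta$, exact recovery requires order $\log p$ observations \citep{WWR}, and that many suffice whatever the condition number \citep{MVL}; see \citet{KKMM} for fast algorithms on subclasses. Lower bounds for recovery within a given edit distance appear in \citet{ATHW} and, for Ising models, in \citet{SC}. These bounds do not exclude a true positive rate far above the false positive rate, since a list of $\alpha p^2$ pairs can be very distant from the true graph. \citet{LSW} control the false positive rate by thresholding correlations, but assume that every edge has a sizeable marginal correlation. \citet{HR} analyse false discoveries for fixed $n$ and growing $p$. We know of no earlier determination of the sample size needed to beat guessing over a class of this kind.

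Our argument has two parts. \citet{MVL} give a triangle in which a nearly collinear pair masks the marginal correlations on the other two edges, while the edge joining the pair stays conspicuous. We stack this mechanism over many scales so that the conspicuous edges cancel from the precision matrix at every scale but the last. Degree four allows a chain of scales, and degree five allows the chain to branch. We then show that such a hierarchy is the only obstacle. A vertex whose edges are all masked has two neighbours of much larger variance, and a vertex of very large variance can be linked to a neighbour by subset regression.

\section{Methodology}

\subsection{Notation}

We observe $n$ independent copies of $X\sim N(0,\Sigma)$ in $\mathbb R^p$, with $\Omega=\Sigma^{-1}$. Let $Y_j\in\mathbb R^n$ hold the observations of coordinate $j$, and let $U_j=Y_j/|Y_j|$ be its direction. The edge set $E$ consists of the pairs $\{i,j\}$ with $i\ne j$ and $\Omega_{ij}\ne0$.

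As \citet{Kashlak} does in practice, we impose the assumptions on the normalized matrix with entries $\bar\Omega_{ij}=\Omega_{ij}/(\Omega_{ii}\Omega_{jj})^{1/2}$. Thus $\mathcal U=\mathcal U(\kappa,\delta)$ is the set of positive definite $\Omega$ such that each row of $\bar\Omega$ has at most $\kappa$ non-zero entries, all of magnitude at least $\delta$. The diagonal is counted, so the degree bound is $d=\kappa-1$. Let $\mathcal V\subset\mathcal U$ be the subclass on which $\bar\Omega$ has condition number at most $p^{1/2}$.

A rule is a possibly randomized set $\hat E$ of pairs. Its rates are
\[
\FPR=\frac{\mathrm E|\hat E\setminus E|}{\binom p2-|E|},\qquad
\TPR=\frac{\mathrm E|\hat E\cap E|}{|E|},
\]
and the minimax power over a class $\mathcal C$ is
\[
\Pi_n(\alpha;\mathcal C)=\sup\Big\{\inf_{\Omega\in\mathcal C,\,E\ne\emptyset}\TPR\ :\ \sup_{\Omega\in\mathcal C}\FPR\le\alpha\Big\}.
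\]
Write $\Pi_n(\alpha)=\Pi_n(\alpha;\mathcal V)$. Random guessing and the inclusion $\mathcal V\subset\mathcal U$ give
\begin{equation}\label{eq:order}
\alpha\le\Pi_n(\alpha;\mathcal U)\le\Pi_n(\alpha).
\end{equation}
The power is non-decreasing in $n$. The ratio $\Pi_n(\alpha)/\alpha$ is non-increasing in $\alpha$, because selected pairs can be discarded at random.

Throughout, $\kappa\ge2$ and $\delta\in(0,1/3)$ are fixed. The letters $c$ and $C$ denote positive constants that depend only on $\kappa$ and $\delta$, and also on $\alpha$ in Theorem~\ref{thm:fixed}. We write $x\asymp y$ for $cy\le x\le Cy$.

\subsection{Hard Matrices}\label{sec:hard}

Take an odd integer $L\ge3$ and large numbers $H_1,\ldots,H_L$, and put
\[
v_\ell=(H_1\cdots H_\ell)^2,\qquad \theta_\ell=1-1/v_\ell .
\]
Vertices are arranged in levels $1,\ldots,L$ and identified with standard basis vectors. For a set $z$ of vertices let $\bar z=|z|^{-1/2}\sum_{x\in z}x$, and for two vertices let $[x,x']=(x-x')/\sqrt2$. Both of our matrices have the form
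\begin{equation}\label{eq:form}
\Omega_0=I-\theta_L\,gg^\T-\sum_{(e,f,\ell)}\theta_\ell\,(ef^\T+fe^\T),
\end{equation}
where $g$ is the normalized sum of the vertices of level $L$, and the sum runs over a list of couplings $(e,f,\ell)$.

\emph{The ladder.} Level $\ell$ is a pair $z_\ell=\{x_\ell,x_\ell'\}$. The couplings are $([x_{\ell+1},x'_{\ell+1}],\bar z_\ell,\ell)$ for $\ell<L$.

\emph{The tree.} Level $L$ is a single triple. To each triple $\{x_1,x_2,x_3\}$ at a level $\ell+1\ge3$, attach four new vertices $y_1,\ldots,y_4$ at level $\ell$ and two new triples $z,z'$ at level $\ell-1$. With $\omega=\theta_\ell/(\sqrt3\,\theta_{\ell-1})$, add the couplings
\begin{gather*}
\Big([x_1,x_2],\ \tfrac23(y_1+y_2)+\tfrac1{3\sqrt2}(y_3+y_4),\ \ell\Big),\qquad
\big([y_1,y_2],\ \bar z,\ \ell-1\big),\\
\Big([y_3,y_4],\ \tfrac{\omega}{\sqrt6}(x_1+x_2-2x_3)+(1-\omega^2)^{1/2}\,\bar z',\ \ell-1\Big).
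\end{gather*}

The ladder has maximum degree four and the tree has maximum degree five. In both, a vertex of level $\ell$ has variance of order $v_\ell$, and an edge between levels $\ell$ and $\ell+1$ has marginal correlation $O(1/H_{\ell+1})$. Only the top level has internal edges. We embed $\Omega_0$ in dimension $p$ by adding isolated vertices.

\subsection{Selection Rule}\label{sec:rule}

Let $\RSS_i(S)$ be the residual sum of squares from regressing $Y_i$ on $(Y_j)_{j\in S}$. The following rule takes a parameter $\gamma\in(0,1)$ and requires $n\ge2$. It begins by tossing a fair coin.

\begin{itemize}
\item On heads, select $\{i,j\}$ if the two-sided level $\gamma$ $t$-test of zero correlation, based on $\langle U_i,U_j\rangle$, rejects.
\item On tails, select each pair independently with probability $\gamma$. If $n\ge8\kappa$, also run the following search at every vertex $i$.
\begin{enumerate}
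\item List the sets $S\not\ni i$ with $1\le|S|\le d$ and $\RSS_i(S)\le p^{-4\kappa/n}|Y_i|^2/50$.
\item Take a maximal collection of pairwise disjoint listed sets.
\item If it has at most $4p^{1/2}$ members, select $\{i,j\}$ for every $j$ in their union.
\end{enumerate}
\end{itemize}

\citet{MVL} use subset regression to find whole neighbourhoods. Our search only needs to hit one neighbour, and so remains useful when $n$ is far below $\log p$.

\subsection{Theoretical Guarantees}

\begin{theorem}[Fixed False Positive Rate]\label{thm:fixed}
Fix $\kappa\ge2$, $\delta\in(0,1/3)$ and $\alpha\in(0,1)$. For all sufficiently large $p$ and all $n\ge2$, the advantage $A=\Pi_n(\alpha;\mathcal V)-\alpha$ satisfies
\begin{align*}
\mathrm{(a)}\quad&A\asymp1&&\text{if }\kappa\le4,\\
\mathrm{(b)}\quad&A\asymp\min\Big\{1,\frac{n\log\log p}{\log p}\Big\}&&\text{if }\kappa=5,\\
\mathrm{(c)}\quad&ce^{-C\phi}\le A\le Ce^{-c\phi}&&\text{if }\kappa\ge6,
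\end{align*}
where
\[
\phi=\min\Big\{\Big(\frac{\log p}{n}\Big)^{1/2},\ \frac{\log p}{n\log n}\Big\}.
\]
\end{theorem}

For small $\alpha$, the natural measure of performance is the ratio of the two rates. Let $n^*$ be the least $n$ with $\Pi_n(\alpha;\mathcal V)\ge2\alpha$.

\begin{theorem}[Vanishing False Positive Rate]\label{thm:small}
Fix $\kappa\ge2$ and $\delta\in(0,1/3)$. There is $\alpha_0>0$ such that, for all sufficiently large $p$ and uniformly over $p^{-2}\le\alpha\le\alpha_0$, with $a=\log(1/\alpha)$,
\begin{align*}
\mathrm{(a)}\quad&n^*\asymp1&&\text{if }\kappa\le4,\\
\mathrm{(b)}\quad&n^*\asymp\log\log p+\frac{\alpha\log p}{\log(e+\alpha\log p)}&&\text{if }\kappa=5,\\
\mathrm{(c)}\quad&n^*\asymp(\log p)^{1/2}+\frac{\log p}{a\log(e+a^{-2}\log p)}&&\text{if }\kappa\ge6.
\end{align*}
\end{theorem}

When $\alpha=p^{-\nu}$ for a fixed $\nu\in(0,2]$, only the first terms in (b) and (c) matter.

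\begin{remark}
By \eqref{eq:order}, the upper bounds on power and the lower bounds on sample size also hold over $\mathcal U$, and hence in any distribution free model containing these Gaussian laws. The matching guarantees for the rule are proved only over $\mathcal V$. We do not know whether they extend to $\mathcal U$.
\end{remark}

\begin{remark}
The hard matrices have normalized condition number at most $4p^{1/(15n)}$, which is polylogarithmic in $p$ when $n\asymp\log p/\log\log p$. Some growth is necessary. If the normalized condition number is at most a constant $M$, then Lemma~\ref{lem:count}(c) with $K=M$ and $\tau=\tau_0$, together with \eqref{eq:gain}, gives a constant advantage at fixed $\alpha$ for every $\kappa$ and $n\ge2$. Conditioning therefore changes the order of the sample size needed to beat guessing, although it does not change the order needed for exact recovery.
\end{remark}

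\section{Applications}

We return to the setting of \citet{Kashlak}, where $n$ is fixed, $p$ is large and $\alpha$ is small.

\begin{corollary}\label{cor}
Fix $n\ge1$, $\kappa\ge5$ and $\delta\in(0,1/3)$. As $p\to\infty$,
\[
\sup_{p^{-2}\le\alpha<1}\ \frac{\Pi_n(\alpha;\mathcal U)}{\alpha}\longrightarrow1 .
\]
\end{corollary}

Among rules that hold their nominal rate over the class, the inequality $\TPR\ge\alpha$ therefore cannot be improved by any constant factor. This covers every choice of initial estimator, threshold and subsampling scheme. The hard matrices have bounded $\kappa$ and bounded normalized operator norm, so the growth conditions that Kashlak places on these two quantities do not exclude them.

These are worst case statements, and their constants are not optimized. They do not conflict with the good power Kashlak reports for particular matrices at $n=50$ and $p\le2080$.

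\section{Proofs}

We first show that, on the matrices of Section~\ref{sec:hard}, no rule does much better than testing each pair from its own two columns. We then bound the power of the rule of Section~\ref{sec:rule} from below. The dimension $p$ is always taken sufficiently large.

\subsection{Limits on Power}

\begin{lemma}\label{lem:dens}
Take $n$ observations of a centred $k$-variate normal law whose covariance has condition number at most $M$. The density of the $k$ directions, relative to independent uniform directions, lies between $M^{-nk/2}$ and $M^{nk/2}$.
\end{lemma}

\begin{proof}
Let the eigenvalues lie in $[\lambda,M\lambda]$. The density of one observation is at most $M^{k/2}$ times that of $N(0,M\lambda I)$, and at least $M^{-k/2}$ times that of $N(0,\lambda I)$. Both isotropic laws give independent uniform directions.
\end{proof}

Let $\pi(\rho)$ be the largest power against correlation $\rho$ of a randomized level $\alpha$ test of independence based on $(U_1,U_2)$. Put $a=\log(1/\alpha)$ and $s=\min(n,a)$.

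\begin{lemma}\label{lem:pair}
For $|\rho|<1$, we have $\pi(\rho)\le\alpha\{4/(1-\rho^2)\}^n$. For $|\rho|\le1/2$, we have $\pi(\rho)\le\alpha\exp\{12|\rho|(ns)^{1/2}\}$.
\end{lemma}

\begin{proof}
We may assume $\rho>0$. Lemma~\ref{lem:dens} gives $\pi(\rho)\le\alpha\{(1+\rho)/(1-\rho)\}^n$, which implies the first claim. For $\rho\le1/2$ this is at most $\alpha e^{3n\rho}$, which proves the second claim if $a\ge n/16$.

Otherwise $s=a$. Put $k=(a/n)^{1/2}/\rho$, so that $k\rho<1/4$ and $\rho(na)^{1/2}=a/k$. If $k\le2$, the claimed bound exceeds one. If $k>2$, the likelihood ratio of one standardized bivariate observation has, under independence, $k$th moment
\[
(1-\rho^2)^{-(k-1)/2}\{1-(k-1)^2\rho^2\}^{-1/2}\le e^{k^2\rho^2}.
\]
H\"older's inequality gives $\pi(\rho)\le\alpha\exp(a/k+nk\rho^2)=\alpha\exp\{2\rho(na)^{1/2}\}$.
\end{proof}

The next lemma combines Hunt--Stein averaging with a soft covering argument in the spirit of \citet{Wyner}. High moments keep the error multiplicative, which matters for small $\alpha$.

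\begin{lemma}\label{lem:reduce}
Let $\Omega_0$ be an $m\times m$ matrix with edge set $E\ne\emptyset$, condition number at most $M$, and $\Omega_0\oplus I_{p-m}\in\mathcal V$. Let $\rho_e$ be the marginal correlation on the edge $e$. If $m\le p^{1/10}$, $M^n\le p^{1/10}$ and $p^{-2}\le\alpha<1$, then
\[
\Pi_n(\alpha)\le\frac{1+p^{-1/10}}{|E|}\sum_{e\in E}\pi(\rho_e).
\]
\end{lemma}

\begin{proof}
Take a rule with $\FPR\le\alpha$ on $\mathcal V$. Form a new rule by applying it to the columns $e^{W_j}U_j$ in uniformly random order and then undoing the permutation, where the $W_j$ are independent and uniform on $[-b,0]$. Given the data, $(e^{W_j}U_j)_j$ and $(e^{W_j}Y_j)_j$ are within total variation distance $\sum_j|\log|Y_j||/b$. As $b\to\infty$, the rates of the new rule at a fixed $\Omega\in\mathcal V$ therefore differ by $o(1)$ from averages of the old rates over rescaled and permuted copies of $\Omega$. These copies lie in $\mathcal V$. Also, $\pi$ is concave, hence continuous, in its level.

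It thus suffices to bound the true positive rate at $\Omega_0\oplus I$ of a permutation equivariant rule that uses only the directions and has $\FPR\le\alpha$ at $I_p$. Under independent uniform directions, such a rule selects each pair with probability at most $\alpha$.

Fix $e\in E$ and put its endpoints at coordinates $1$ and $2$. Give the other vertices of $\Omega_0$ disjoint pools of $J=\lfloor p/m\rfloor$ further coordinates, and place each one independently and uniformly in its pool. Let $P$ be the resulting mixture law of the directions. By equivariance, the probability of selecting $e$ at $\Omega_0\oplus I$ equals the $P$-probability of selecting $\{1,2\}$.

Let $Q$ be the law under which $(U_1,U_2)$ is distributed as under $P$ and all other directions are independent and uniform. Under $Q$ the other directions serve only as randomization, so $\{1,2\}$ is selected with probability at most $\pi(\rho_e)$.

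Let $f_S$ be the density of the directions of a set $S$ of vertices of $\Omega_0$. By Lemma~\ref{lem:dens}, $B^{-|S|}\le f_S\le B^{|S|}$ with $B=p^{1/20}$. The ratio $\Lambda=dP/dQ$ is the average over placements $\xi$ of
\[
\Lambda_\xi=f_{\{1,\ldots,m\}}(U_1,U_2,U_\xi)/f_e(U_1,U_2).
\]
Hence $\mathrm E_Q\Lambda^k=\mathrm E\prod_{r=1}^k\Lambda_{\xi_r}$ for independent placements $\xi_1,\ldots,\xi_k$.

Condition on $U_1,U_2$, on $\xi_1,\ldots,\xi_{r-1}$, and on the directions these placements use. Let $S$ be the set of vertices outside $e$ that $\xi_r$ sends to a used coordinate. Integrating out the unused directions turns $\Lambda_{\xi_r}$ into $f_{e\cup S}/f_e$. This equals one if $S=\emptyset$, and is otherwise at most $B^{|S|+4}\le B^{5|S|}$. A given $S$ has probability at most $(k/J)^{|S|}$. So the conditional mean of $\Lambda_{\xi_r}$ is at most $(1+kB^5/J)^m$. With $k=\lceil p^{1/5}\rceil$,
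\[
(\mathrm E_Q\Lambda^k)^{1/k}\le\exp(kmB^5/J)\le\exp(4p^{-7/20}).
\]
Since $\pi(\rho_e)\ge\alpha\ge p^{-2}$, H\"older's inequality bounds the probability of selecting $e$ by
\[
\exp(4p^{-7/20})\,p^{2/k}\,\pi(\rho_e)\le(1+p^{-1/10})\,\pi(\rho_e).\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:hard}
There is $h_0=h_0(\delta)\ge72$ with the following property. Let $\kappa\ge5$, let $L\ge3$ be odd, and let $H_1,\ldots,H_L\ge h_0$ satisfy
\begin{equation}\label{eq:budget}
n\sum_{\ell=1}^L\log H_\ell\le\frac{\log p}{30}.
\end{equation}
Then, for $p^{-2}\le\alpha<1$,
\begin{equation}\label{eq:hard}
\frac{\Pi_n(\alpha)}{1+p^{-1/10}}\le
\sum_{\ell<L}w_\ell\min\big\{1,\alpha e^{432(ns)^{1/2}/H_{\ell+1}}\big\}
+w_L\min\big\{1,\alpha(48H_L^2)^n\big\},
\end{equation}
where the $w_\ell$ are non-negative and sum to one. The ladder gives weights $w_\ell\le2/L$. If $\kappa\ge6$, the tree gives weights $w_\ell\le12\cdot2^{-\ell/2}$.
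\end{proposition}

\begin{proof}
We begin with the graphs. Let $w_\ell$ be the proportion of edges whose lower endpoint has level $\ell$.

In the ladder, consecutive levels are completely joined and level $L$ has one internal edge. Each of these $4L-3$ entries has magnitude $\theta_\ell/2$ for some $\ell$. Degrees are at most four, and $w_\ell\le2/L$.

In the tree, the columns $y_1,\ldots,y_4$ of $I-\Omega_0$, restricted to their parent triple, are $\theta_\ell/3$ times
\[
\sqrt2(x_1-x_2),\qquad\sqrt2(x_1-x_2),\qquad x_1-x_3,\qquad x_3-x_2 .
\]
The last two combine the first and third couplings, and the choice of $\omega$ cancels one entry in each. Every vertex of $z$ is joined to $y_1,y_2$ with magnitude $\theta_{\ell-1}/\sqrt6$. Every vertex of $z'$ is joined to $y_3,y_4$ with magnitude $\theta_{\ell-1}\{(1-\omega^2)/6\}^{1/2}$. The top triple is a triangle with entries of magnitude $\theta_L/3$. There are no other edges.

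Each vertex of the tree thus has at most three neighbours below it and two others, so degrees are at most five. Level $L-2j$ has $2^j$ triples, and each triple above level one generates $8+12$ edges. Hence at most $12\cdot2^{(L-\ell)/2}$ edges have lower endpoint at level $\ell$, out of at least $2^{L/2}$ in all. This gives the bound on $w_\ell$.

As $h_0\to\infty$, all the magnitudes above converge uniformly to limits of at least $1/3$, and $\omega^2\to1/3$. Choose $h_0$ so that the magnitudes exceed $\delta$ and $\omega^2\le1/2$. The diagonal of $\Omega_0$ lies in $[1/2,1]$, so normalization does not decrease them.

We turn to the covariance $\Sigma_0=\Omega_0^{-1}$. In either construction, $g$ and all the vectors $e,f$ in \eqref{eq:form} form an orthonormal system. So $\Sigma_0$ has eigenvector $g$ with eigenvalue $v_L$, and eigenvector $(e+f)/\sqrt2$ with eigenvalue $v_\ell$ for each coupling $(e,f,\ell)$. Its other eigenvalues lie in $[1/2,1]$. The eigenvectors with eigenvalue $v_\ell$ vanish below level $\ell$, and each vertex of level $\ell$ has a coordinate of magnitude at least $1/6$ in one of them. For $i$ at level $\ell$ and any $j$, the spectral decomposition and the Cauchy--Schwarz inequality give
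\[
(\Sigma_0)_{ii}\ge v_\ell/36,\qquad|(\Sigma_0)_{ij}|\le v_\ell .
\]
An edge between levels $\ell$ and $\ell+1$ therefore has $|\rho_e|\le36/H_{\ell+1}\le1/2$.

On the top level, the eigenvector with eigenvalue $v_{L-1}$ equals $(1,-1)/2$ or $(1,-1,0)/2$. Its $2\times2$ minor with $g$ on any top pair has square at least $1/12$. The covariance matrix of that pair thus has determinant at least $v_Lv_{L-1}/12$, and so $1-\rho_e^2\ge1/(12H_L^2)$.

Finally, $\Omega_0$ has at most $v_L$ vertices and condition number at most $2v_L$. The normalization of $\Omega_0\oplus I$ has condition number at most $4v_L$. By \eqref{eq:budget}, $v_L\le p^{1/(15n)}$ and $(2v_L)^n\le v_L^{3n/2}\le p^{1/10}$. Lemma~\ref{lem:reduce} applies, and Lemma~\ref{lem:pair} gives \eqref{eq:hard}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Use the ladder with every $H_\ell$ equal to $H=\log\log p$, and with $L$ the largest odd integer below $(\log p)^{1/2}$. The right side of \eqref{eq:hard} is at most $\alpha\{e^{432n/H}+2(48H^2)^n/L\}=\alpha\{1+o(1)\}$, uniformly in $\alpha$. Now apply \eqref{eq:order}.
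\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:fixed}]
Part (a) is trivial. For (b), use the ladder with $H_\ell=(\log p)^2$ and $L$ the largest odd integer not exceeding $\log p/(60n\log\log p)$. If that quantity is below three, the bound is trivial. Otherwise \eqref{eq:hard} gives
\[
A\le C\{n(\log p)^{-2}+L^{-1}+p^{-1/10}\}\le Cn\log\log p/\log p .
\]

For (c), we may assume that $\phi$ exceeds a large constant. Use the tree with $H_\ell=h_0ne^\phi$. Both $\phi$ and $\log n$ are at most $\log p/(n\phi)$, so \eqref{eq:budget} holds for some odd $L\ge\max(3,c\phi)$. Since $\phi\le(\log p)^{1/2}$,
\[
A\le C(e^{-\phi}+2^{-L/2}+p^{-1/10})\le Ce^{-c\phi}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:small}]
Take $\alpha_0\le1/e$, so that $s\ge1$. Part (a) is trivial.

For (b), fix $h\ge h_0$ with $e^{432/h}\le6/5$. Use the ladder with $H_\ell=hn$ for $\ell<L$ and $H_L=h$, where $L$ is the largest odd integer not exceeding $\log p/\{30n\log(hn)\}$. Treating the terms $\ell=L-1,L$ separately, we bound the right side of \eqref{eq:hard} by
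\[
\alpha\{6/5+4L^{-1}\min(\alpha^{-1},C^n)\}.
\]
If $n\le c\log\log p$ with $c$ small, then $C^n\le(\log p)^{1/2}\le L/8$. If $n\le c\alpha\log p/\log(e+\alpha\log p)$ with $c$ small, then $L\ge8/\alpha$. In either case $\Pi_n(\alpha)<2\alpha$.

For (c), use the tree with an odd $L\in[C_1s,3C_1s]$, where $C_1\ge3$, and with the graded scales
\[
H_\ell=h\,(n/s)^{1/2}L/\ell .
\]
Then $432(ns)^{1/2}/H_{\ell+1}\le864\ell/h$. The sum over $\ell<L$ in \eqref{eq:hard} is therefore at most
\[
\alpha\Big\{1+12\sum_{\ell\ge1}2^{-\ell/2}(e^{864\ell/h}-1)\Big\}\le\frac{6\alpha}5
\]
for a large constant $h\ge h_0$ that does not depend on $C_1$. Whether $s=a$ or $s=n$, the last term is at most $12\cdot2^{-L/2}(48h^2)^s\alpha$. This is below $\alpha/2$ once $C_1$ is large. As $L^L/L!\le e^L$, we have $\sum_\ell\log H_\ell\le Cs\log(en/s)$. It follows that $\Pi_n(\alpha)<2\alpha$ whenever
\[
G(n):=ns\log(en/s)\le c\log p .
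\]

Here $G(n)=n^2$ for $n\le a$ and $G(n)=na\log(en/a)$ for $n\ge a$, so $G(n)/n$ is increasing. Let $r$ be the right side of Theorem~\ref{thm:small}(c), and let $x=a^{-2}\log p$. If $x\le1$, then $r\asymp(\log p)^{1/2}$ and $r\le2a$. If $x>1$, then $r>a$ and $r/a\asymp x/\log(e+x)$. In both cases
\begin{equation}\label{eq:G}
G(r)\asymp\log p .
\end{equation}
Hence $n^*\ge cr$.
\end{proof}

\subsection{Power of the Selection Rule}

The rule is scale invariant, so we assume that $\Omega\in\mathcal V$ has unit diagonal. Put $\sigma_i^2=\Sigma_{ii}$, so that $1\le\sigma_i^2\le\lambda_{\max}(\Sigma)\le p^{1/2}$. Let $V$ be the set of non-isolated vertices and $N=|V|$. For $i\in V$, let $\rho_i$ be the largest absolute marginal correlation on an edge at $i$. Set
\[
\tau_0=\delta^2/(4d^2),\qquad K=4000\,p^{4\kappa/n}.
\]
Call $i\in V$ \emph{inflated} if $\sigma_i^2>K$, and \emph{exposed} if it is inflated or $\rho_i>\tau_0$.

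\begin{lemma}\label{lem:climb}
Every $i\in V$ has $\rho_i>0$ and a neighbour $j$ with $\sigma_j\ge2\tau_0\sigma_i/\rho_i$. If $\rho_i\le\tau_0$, it has two such neighbours.
\end{lemma}

\begin{proof}
The conditional mean of $X_i$ given the other coordinates is $Z=-\sum_{j\ne i}\Omega_{ij}X_j$, and the residual variance is one. So $\var Z=\cov(X_i,Z)=\sigma_i^2-1$. For a neighbour $j$, the variance of $X_i$ given all coordinates except $i,j$ is $1/(1-\Omega_{ij}^2)$. Hence $\sigma_i^2\ge1/(1-\delta^2)$. With $b_j=|\Omega_{ij}|\sigma_j\le\sigma_j$,
\[
\delta^2\sigma_i^2\le\sigma_i^2-1=\cov(X_i,Z)\le\rho_i\sigma_i\sum_{j\ne i}b_j .
\]
Thus $\rho_i>0$, and the largest $b_j$, say $b^*$, is at least $4d\tau_0\sigma_i/\rho_i$.

If $\rho_i\le\tau_0$, then $b^*\ge4\sigma_i$, while $Z$ has standard deviation at most $\sigma_i$. By the triangle inequality, the other $b_j$ sum to at least $b^*/2$. One of them is at least $b^*/(2d)$.
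\end{proof}

The second neighbour is what separates the three cases.

\begin{lemma}\label{lem:count}
Let $0<\tau\le\tau_0$ and $L_\tau=1+\log K/\log(2\tau_0/\tau)$. The following hold for any choice of $K\ge1$.
\begin{enumerate}
\item[(a)] If $d\le3$, at least $N/4$ vertices have $\rho_i>\tau_0$.
\item[(b)] If $d=4$, the number of $i\in V$ with $\rho_i\le\tau$ is at most $3L_\tau$ times the number of exposed vertices.
\item[(c)] If $d\ge2$, at least $Nd^{-L_\tau-1}$ vertices are inflated or have $\rho_i>\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
From each $i\in V$ with $\rho_i\le\tau_0$, draw arrows to two neighbours given by Lemma~\ref{lem:climb}. Arrows strictly increase $\sigma$, so no edge carries two of them and they form no cycle. If $d\le3$, there are at most $3N/2$ edges, which proves (a).

For (b), keep only the arrows leaving unexposed vertices. Such a vertex sends two arrows, and so receives at most two. Match its incoming arrows to distinct outgoing ones. This partitions the arrows into paths that end at exposed vertices, with at most four paths ending at each.

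Along a path, $\sigma$ increases and stays in $[1,K^{1/2}]$ before the last vertex. It grows by a factor of at least $2\tau_0/\tau$ on each arrow whose tail has $\rho_i\le\tau$. So a path contains at most $L_\tau$ such arrows. Every unexposed vertex with $\rho_i\le\tau$ sends two of them, so these vertices number at most $2L_\tau$ per exposed vertex. Adding the exposed vertices themselves gives (b).

For (c), map each $i\in V$ to one neighbour given by Lemma~\ref{lem:climb}. Let $i_0=i,i_1,\ldots$ be the iterates, and let $k^*=\lfloor L_\tau\rfloor$. If $\rho_{i_k}\le\tau$ for all $k<k^*$, then $\sigma_{i_{k^*}}\ge(2\tau_0/\tau)^{k^*}>K$. Hence some $i_k$ with $k\le k^*$ is inflated or has $\rho_{i_k}>\tau$. Any given vertex is reached within $k^*$ steps from at most $\sum_{k\le k^*}d^k\le d^{k^*+1}$ starting points.
\end{proof}

\begin{lemma}\label{lem:search}
For $2\le n\le(\log p)^2$, the rule has $\FPR\le\gamma+p^{-1/5}$ on $\mathcal V$. On tails, the search at an inflated vertex selects a true edge with probability at least $1/2$.
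\end{lemma}

\begin{proof}
If $\rho^2\le1/2$, the Kullback--Leibler divergence of a bivariate observation from independence is at most $\rho^2$. By Pinsker's inequality, the test then rejects with probability at most $\gamma+n^{1/2}|\rho|$. For larger $|\rho|$ this bound is trivial. The correlation matrix $R$ satisfies $\lambda_{\max}(R)\le\lambda_{\max}(\Sigma)\le p^{1/2}$, so $\sum_{i,j}R_{ij}^2\le p^{3/2}$. The false positive rate on heads is thus at most $\gamma+Cn^{1/2}p^{-1/4}$. On tails, the searches select at most $4dp^{3/2}$ pairs. This proves the first claim.

If $n<8\kappa$, then $K>p^{1/2}$ and no vertex is inflated. So let $n\ge8\kappa$, and let $i$ be inflated with neighbourhood $S_0$. For $|S|\le d$, the ratio $\RSS_i(S)/\var(X_i\mid X_S)$ is chi-squared with $n-|S|\ge n/2$ degrees of freedom. We use the Chernoff bound $\pr(\chi_m^2\le xm)\le(ex)^{m/2}$ with $x=p^{-4\kappa/n}/e$, and a union bound over at most $p^d$ sets. With probability at least $1-1/p$,
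\[
\RSS_i(S)\ge\frac{n}{2e}\,p^{-4\kappa/n}\var(X_i\mid X_S)\quad\text{for all }S\not\ni i\text{ with }1\le|S|\le d .
\]
By Markov's inequality and the same Chernoff bound, the inequalities
\[
|Y_i|^2\le4n\sigma_i^2,\qquad\RSS_i(S_0)\le8n,\qquad|Y_i|^2\ge n\sigma_i^2/10
\]
fail with probabilities at most $1/4$, $1/8$ and $(e/10)^8$. With probability at least $1/2$, all four events occur. Then $S_0$ is listed, because $\sigma_i^2>K$. Moreover, every listed $S$ has $\var(X_i\mid X_S)\le8e\sigma_i^2/50\le\sigma_i^2/2$.

Suppose that $r$ listed sets are disjoint, and let $b_1,\ldots,b_r\in\mathbb R^p$ be the population coefficients for regressing $X_i$ on them. Each satisfies $\var(b_k^\T X)=\cov(b_k^\T X,X_i)\in[\sigma_i^2/2,\sigma_i^2]$. As their supports are disjoint,
\[
\frac{r^2\sigma_i^2}4\le\var\Big(\sum_kb_k^\T X\Big)\le\lambda_{\max}(\Sigma)\sum_k|b_k|^2\le\frac{\lambda_{\max}(\Sigma)}{\lambda_{\min}(\Sigma)}\,r\sigma_i^2 .
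\]
So $r\le4p^{1/2}$, and the union is selected. By maximality it meets $S_0$.
\end{proof}

\begin{lemma}\label{lem:test}
The power $\beta(\rho)$ of the level $\gamma$ test is a non-decreasing function of $|\rho|$, with $\beta(0)=\gamma$.
\begin{enumerate}
\item[(a)] If $n\ge2$ and $\gamma$ lies in a fixed compact subset of $(0,1)$, then $\beta(\rho)\ge\gamma+c\min(1,n\rho^2)$.
\item[(b)] There is an absolute constant $C_2$ such that, if $\gamma=e^{-u}/2$ with $2\le u\le n/C_2$, then
\[
\beta(\rho)\ge\frac{e^{-u}}{16}\exp\big[\min\{|\rho|(nu)^{1/2},u\}/8\big].
\]
If also $n\rho^2\ge256u$, then $\beta(\rho)\ge1/8$.
\end{enumerate}
\end{lemma}

\begin{proof}
The test rejects when $|Z+\mu|>qW$, where $q$ is the critical value and
\[
Z\sim N(0,1),\qquad W^2\sim\chi^2_{n-1}/(n-1),\qquad\mu\sim|\rho|\{\chi_n^2/(1-\rho^2)\}^{1/2}
\]
are independent. With probability at least $1/2$, $\mu\ge|\rho|n^{1/2}/2$. For fixed $\mu,x\ge0$, and with $\varphi$ the standard normal density,
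\[
\frac{\partial}{\partial\mu}\pr(|Z+\mu|>x)=2\varphi(x)e^{-\mu^2/2}\sinh(\mu x)\ge0 .
\]
This proves monotonicity. In (a), $q$ lies in a compact subset of $(0,\infty)$ and $\pr(1/2\le W\le2)\ge c$, uniformly in $n$. On that event, the derivative at $x=qW$ is at least $c\mu$ for $\mu\le1$. Integrating gives (a).

For (b), chi-squared concentration lets us choose $C_2$ so that $\pr(W\notin[1/2,2])\le\gamma/2$. Then $\gamma/2\le\pr(|Z|>q/2)\le e^{-q^2/8}$, so $q\le4u^{1/2}$. The function $x\mapsto\pr(Z^2>x)$ is convex, so Jensen's inequality gives $\gamma\ge\pr(Z^2>q^2)$. Since $\pr(Z^2>u)\ge e^{-u}$ for $u\ge2$, we get $q\ge u^{1/2}$.

Put $\mu_0=\min(|\rho|n^{1/2},u^{1/2})/2$. For $x\ge u^{1/2}/2$,
\[
\pr(|Z+\mu_0|>x)\ge\int_x^\infty\varphi(z)e^{\mu_0z-\mu_0^2/2}\,dz\ge\tfrac12\pr(|Z|>x)\,e^{\mu_0u^{1/2}/4}.
\]
The first bound follows, because $\pr(\mu\ge\mu_0)\ge1/2$ and $\pr(|Z|>qW,\,W\ge1/2)\ge\gamma/2$. If $n\rho^2\ge256u$, the independent events $\mu\ge2q$, $W\le2$ and $Z>0$ each have probability at least $1/2$, and together force rejection.
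\end{proof}

Let $N_I$ be the number of inflated vertices. There are at most $dN/2$ edges, each with two endpoints. For $2\le n\le(\log p)^2$, the last two lemmas therefore give
\begin{equation}\label{eq:tpr}
\TPR\ge\gamma+\frac1{2dN}\sum_{i\in V}\{\beta(\rho_i)-\gamma\}+\frac{(1-\gamma)N_I}{4dN}.
\end{equation}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:fixed}]
The claimed bounds have constant order at $n=\lfloor\log p\rfloor$. By monotonicity we may assume $n\le\log p$, so that $\log K\le C(\log p)/n$. Take $\gamma=\alpha-p^{-1/5}$. The rule has $\FPR\le\alpha$, and by \eqref{eq:tpr} and Lemma~\ref{lem:test}(a),
\begin{equation}\label{eq:gain}
\TPR-\alpha\ge\frac cN\Big\{N_I+\sum_{i\in V}\min(1,n\rho_i^2)\Big\}-p^{-1/5}.
\end{equation}
The term $p^{-1/5}$ is negligible against each claimed bound. Part (a) follows from Lemma~\ref{lem:count}(a).

For (b), take $\tau=(\log p)^{-1/4}$. If at least $N/2$ vertices have $\rho_i>\tau$, the first term in \eqref{eq:gain} is at least $c\min\{1,n(\log p)^{-1/2}\}$, which suffices. Otherwise Lemma~\ref{lem:count}(b) gives at least $N/(6L_\tau)$ exposed vertices, so that term is at least $c/L_\tau$. This also suffices, as $L_\tau\le1+C\log p/(n\log\log p)$.

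For (c), take $\tau=\tau_0n^{-1/2}e^{-\phi}$. Then
\[
L_\tau\le1+\frac{C\log p}{n(\log n+\phi)}\le1+C\phi .
\]
By Lemma~\ref{lem:count}(c), the first term in \eqref{eq:gain} is at least $ce^{-2\phi}d^{-L_\tau-1}\ge ce^{-C\phi}$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:small}]
Let $C_3=\max(C_2,256/\tau_0^2)$, and let $\alpha_0=e^{-u_0}$ for a large constant $u_0$. In each case we choose $n\le(\log p)^2$ and $u$ with
\[
u_0\le u\le\min\{a,\ n/C_3,\ (\log p)/10\},
\]
and run the rule with $\gamma=e^{-u}/2$. By Lemma~\ref{lem:search}, it has $\FPR\le e^{-u}$. Since $\alpha\le e^{-u}$ and $\Pi_n(\alpha)/\alpha$ is non-increasing, it suffices to show that $\TPR\ge2e^{-u}$ throughout $\mathcal V$.

Suppose that this fails at some $\Omega$. Then \eqref{eq:tpr} and Lemma~\ref{lem:test}(b) give, for $0\le x\le u$,
\begin{equation}\label{eq:few}
\#\{i\text{ exposed}\}\le CNe^{-u},\qquad
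\#\{i:\rho_i(nu)^{1/2}\ge x\}\le CNe^{-x/8},
\end{equation}
where $C$ does not depend on $u_0$.

For (a), take $u=u_0$ and $n=\lceil C_3u_0\rceil$. For large $u_0$, \eqref{eq:few} contradicts Lemma~\ref{lem:count}(a).

In (b) and (c), let $r$ be the claimed order of $n^*$, and take $n=\lceil C_4r\rceil$ for a large constant $C_4\ge2C_3$.

For (b), take $u=\min(a,2\log\log p)$ and $\tau=\tau_0n^{-1/2}$. By \eqref{eq:few} with $x=\tau_0u^{1/2}$, at most $N/2$ vertices have $\rho_i>\tau$ once $u_0$ is large. Lemma~\ref{lem:count}(b) and the first part of \eqref{eq:few} then yield
\[
e^u\le CL_\tau\le C\Big(1+\frac{\log p}{n\log n}\Big).
\]
This is false if $e^u=(\log p)^2$. If $e^u=1/\alpha$, it is false for small $\alpha_0$ and large $C_4$, because $n\log n\ge cC_4\alpha\log p$.

For (c), take $u=\min(a,n/C_3)$. This is admissible: either $a\le(\log p)^{1/2}$ or $r\le2(\log p)^{1/2}$, so $u=O((\log p)^{1/2})$. Put $\tau=\tau_0(u/n)^{1/2}$. Lemma~\ref{lem:count}(c) and \eqref{eq:few} with $x=\tau_0u$ give
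\[
d^{-L_\tau-1}\le Ce^{-\tau_0u/8}.
\]
For large $u_0$, this implies $u\log(4n/u)\le C\log K$. Absorbing the constant $\log4000$ by a further increase of $u_0$, we obtain
\[
nu\log(4n/u)\le C\log p .
\]
Since $s/C_3\le u\le s$, the left side is at least $G(n)/C_3$. But $G(n)\ge C_4G(r)\ge cC_4\log p$ by \eqref{eq:G}. This is a contradiction once $C_4$ is large.
\end{proof}

\end{document}
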